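# The cost of second-order stationarity beyond the constant rank case

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the active constraint gradients do not have locally constant rank, second-order algorithms may converge to points that violate the second-order necessary conditions. We determine the computational cost of avoiding such points. We attach to each critical direction an integer, its degeneracy, which on the critical subspace is the amount by which the rank can increase near the point. For each level ℓ we give a penalty method for twice continuously differentiable problems with a feasible starting point and a compact penalty level set. Its limit points satisfy the second-order Fritz John condition along every critical direction of degeneracy at most ℓ. No constraint qualification is needed, and under a local error bound one obtains Lagrange multipliers. With Lipschitz Hessians, the expected number of real operations is polynomial, with exponent O(ℓ+1), in the dimensions, the size of the data and the inverse of the tolerance. An inverse polynomial tolerance keeps the output at inverse polynomial distance from every polynomially conditioned saddle of degeneracy at most ℓ. Under the randomized exponential time hypothesis, no algorithm achieves this with exponent o(ℓ), even for quadratic constraints satisfying the Mangasarian-Fromovitz condition.

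**Keywords:** Second-order algorithms, Global convergence, Constant rank, Second-order optimality conditions, Complexity

## 1 Introduction

This paper concerns the limit points of second-order algorithms for nonlinear programming. The customary guarantee is the Weak Second-order Optimality Condition (WSOC), obtained by combining the sequential condition AKKT2 of [4] with a regularity assumption. Haeser [15] proved that whenever the rank of the active gradients is not locally constant, there are an objective function and an AKKT2 sequence whose primal-dual limit violates WSOC. He concluded that existing methods face a limitation there. He asked for algorithms that go further, and also for algorithms that deal with the whole critical cone.

The regularity assumption has been weakened in several ways [14, 2, 1]. However, we know of no method with polynomially bounded work that is guaranteed to reach WSOC under the Mangasarian-Fromovitz constraint qualification (MFCQ) when the rank increases by one. In that case WSOC does hold at local minimizers, as conjectured in [5] and proved in [17]; see [1] for a recent extension. When the rank increases by two, WSOC may fail at a global minimizer. The condition that remains true lets the multiplier depend on the direction, and it is usually considered unsuitable for algorithms [7, 15].

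We ask how much of this limitation belongs to the methods and how much to the problem. Let $r$ be the amount by which the rank can increase near a limit point, and let $k$ be the number of active inequalities that are not tangent to the whole critical cone. Assuming a feasible starting point and a compact penalty level set, we construct a method with a level $\ell$ whose limit points have the following properties.

- If $r\le\ell$, the direction-dependent Fritz John condition holds on the critical subspace. If $r+2k\le \ell$, it holds on the whole critical cone. No constraint qualification is assumed.
- Under a local error bound, the same is true with Lagrange multipliers. If moreover $r\le1\le\ell$, then WSOC holds.

With Lipschitz Hessians, the expected work is polynomial with exponent $O(\ell+1)$, and the guarantee has a quantitative form at a finite tolerance. Under the randomized exponential time hypothesis, no algorithm meets that quantitative guarantee with exponent $o(\ell)$, even under MFCQ and strict complementarity. Thus a bounded increase of the rank can be overcome in polynomial time, while an unbounded one is an obstacle for every algorithm.

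Strong optimality conditions have been reached before in analyses that count evaluations but not the cost of nonconvex subproblems [9]. For linear constraints, see [19] for an algorithm that is exponential in the number of inequalities, and [18, 16] for hardness results. Here we count all the work, and the exponent depends on neither the number of variables nor the number of constraints. The reason is that a rank increase of $r$ forces the relevant constraint curvatures to be determined by $r$ quadratic and $r$ linear forms. We show that such forms can be computed stably from the derivatives at a nearby point.

Section 2 introduces the optimality conditions and the degeneracy of a direction. Section 3 contains the algorithm, its analysis and the lower bound. Section 4 relates the results to tangent multipliers, and Section 5 concludes.

## 2 Second-order optimality conditions

Consider the problem

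$$
\text{Minimize } f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (1\le i\le m),\qquad c_i(x)\le0\ \ (m<i\le q), \tag{2.1}
$$

with twice continuously differentiable functions on $\mathbb R^n$ and feasible set $\Omega$. We write $c_0=f$, $\Theta=(c_0,\dots,c_q)$ and $h=(c_1,\dots,c_m)$. A subscript $I$ selects the components or rows indexed by $I$. Let $c_i^+=c_i$ for $1\le i\le m$ and $c_i^+=\max\{c_i,0\}$ for $i>m$, and let $v(x)=\|c^+(x)\|$. Vectors carry the Euclidean norm and matrices the spectral norm, while $\|\Theta''(x)\|$ is the Euclidean norm of the array of all second derivatives.

Fix $x^*\in\Omega$. Let $A$ be the set of active constraints, equalities included, and let $A_0=A\cup\{0\}$. The critical subspace is $S(x^*)=\ker c_A'(x^*)$, and the critical cone is

$$
C(x^*)=\{d\mid h'(x^*)d=0,\ \ \nabla c_i(x^*)^Td\le0\text{ for all } i\in A_0\}.
$$

A Fritz John multiplier is a nonzero vector $(y_i)_{i\in A_0}$ with $\sum y_i\nabla c_i(x^*)=0$, $y_0\ge0$, and $y_i\ge0$ for $i>m$. It is a Lagrange multiplier when $y_0=1$. Put $L(x,y)=\sum y_ic_i(x)$. For a direction $d$ we consider two conditions:

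- **(FJ$_d$)** some Fritz John multiplier $y$ satisfies $d^T\nabla^2L(x^*,y)d\ge0$;
- **(KKT$_d$)** some Lagrange multiplier $y$ satisfies $d^T\nabla^2L(x^*,y)d\ge0$.

For $d=0$ these are the first-order conditions. A local minimizer satisfies (FJ$_d$) for all $d\in C(x^*)$, and strict inequality for all nonzero $d\in C(x^*)$ is sufficient for local optimality [8]. WSOC asks for one Lagrange multiplier that works for all $d\in S(x^*)$.

The *error bound* holds at $x^*$ if $\operatorname{dist}(x,\Omega)\le\kappa v(x)$ for some $\kappa$ and all $x$ near $x^*$. It is implied by MFCQ.

**Definition 1.** For $I\subseteq A$, let
$$r(I)=\max_{x\text{ near }x^*}\operatorname{rank}c_I'(x)-\operatorname{rank}c_I'(x^*),$$
the maximum being taken over a sufficiently small neighborhood. For $d\in C(x^*)$, let $K(d)=\{i\in A\mid\nabla c_i(x^*)^Td<0\}$. The *degeneracy* of $d\neq0$ is
$$\deg d=|K(d)|+r(A\setminus K(d)),$$
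and $\deg0=0$.

Let $r=r(A)$, so that $r=0$ is the weak constant rank property. Let $k$ be the size of the union of the sets $K(d)$; under strict complementarity, $k=0$. Deleting a row lowers a rank by at most one, hence

$$
\deg d\le r\ \text{ on } S(x^*)\cap C(x^*),\qquad \deg d\le r+2k\ \text{ on } C(x^*). \tag{2.2}
$$

Note that for every $d\in S(x^*)$, either $d$ or $-d$ is critical.

A complexity statement needs a quantitative form of the failure of these conditions. Put $(\Omega_0,v_0)=(\Omega,v)$ and $(\Omega_1,v_1)=(h^{-1}(0),\|h\|)$. For $N>0$, $\beta\in\{0,1\}$ and $a\in\mathbb R^{A_0}$, define the convex, 1-Lipschitz function

$$
\Delta_\beta(a)=\max\Big\{a_0+\tfrac1N,\ \max_{1\le i\le m}|a_i|,\ \max_{i\in A,\,i>m}\big(a_i+\tfrac\beta N\big)\Big\}.
$$

**Definition 2.** Let $N\ge n+q+3$. A feasible point $x^*$ is an *$(N,\ell)$-saddle* if there are $\beta\in\{0,1\}$, $d^*\in C(x^*)$ and $w^*$, with $\|d^*\|\le1$, $\deg d^*\le\ell$ and $\|w^*\|\le N$, such that:

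- **(S1)** $\Delta_\beta\big(c_{A_0}'(x^*)w^*+\frac12c_{A_0}''(x^*)[d^*,d^*]\big)\le0$;
- **(S2)** if $\|x-x^*\|\le1/N$, then $\|\Theta'(x)\|\le N$, $\|\Theta''(x)\|\le N$ and $\operatorname{dist}(x,\Omega_\beta)\le Nv_\beta(x)$;
- **(S3)** the inactive constraints satisfy $c_i(x^*)\le-1/N$, and if $d^*\ne0$, the nonzero singular values of $c'_{A\setminus K(d^*)}(x^*)$ are at least $1/N$.

Condition (S1) says that the parabola $x^*+td^*+t^2w^*$ is feasible and descending to second order. The number $N$ acts as a condition number, and it can always be increased. The next proposition is the classical duality argument of [8].

**Proposition 1.** *Let $d\in C(x^*)$ have degeneracy at most $\ell$. Suppose that (FJ$_d$) fails, or that the error bound holds and (KKT$_d$) fails. Then $x^*$ is an $(N,\ell)$-saddle for all large $N$.*

**Proof:** Scale $d$ so that $\|d\|\le1$, and put $a(w)=c_{A_0}'(x^*)w+\frac12c_{A_0}''(x^*)[d,d]$.

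Suppose that (FJ$_d$) fails. If $h'(x^*)^T\nu=0$ for some $\nu\neq0$, then $\nu$ and $-\nu$, completed with zeros, are Fritz John multipliers, and one of them satisfies (FJ$_d$). So $h'(x^*)$ has full row rank, which gives the error bound for $\Omega_1$. By Motzkin's theorem of the alternative, some $w$ has $a_i(w)=0$ for $1\le i\le m$ and $a_i(w)<0$ for the other $i\in A_0$. Definition 2 holds with $\beta=1$.

Now assume the error bound. Since $v(x^*+td)=O(t^2)$ as $t\downarrow0$, there are feasible points $x^*+td+t^2w_t$ with $w_t$ bounded. A limit point $w$ of $w_t$ satisfies

$$
a_i(w)=0\ \ (1\le i\le m),\qquad a_i(w)\le0\ \ (i\in A,\ i>m), \tag{2.3}
$$

except possibly for $i\in K(d)$. Adding a large multiple of $d$ to $w$ removes these exceptions. Thus the linear program of minimizing $a_0(w)$ subject to (2.3) is feasible. Its dual maximizes $\frac12d^T\nabla^2L(x^*,y)d$ over the Lagrange multipliers. If (KKT$_d$) fails, the primal value is negative or $-\infty$, and Definition 2 holds with $\beta=0$. □

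The rank increase enters our analysis through the following observation.

**Proposition 2.** *Let $I\subseteq A$, and let $P^*$ and $\Pi^*$ be the orthogonal projectors onto the kernels of $c_I'(x^*)$ and of its transpose. For every $d$, the linear map $u\mapsto\Pi^*c_I''(x^*)[d,P^*u]$ has rank at most $r(I)$.*

**Proof:** In bases of singular vectors of $c_I'(x^*)$,
$$
c_I'(x^*+td)=\begin{pmatrix}\Sigma+O(t)&O(t)\\O(t)&tM+o(t)\end{pmatrix},
$$
where $\Sigma$ is invertible and $M$ represents the map in the statement. The Schur complement of the upper left block is $tM+o(t)$. Hence, for small $t>0$, the rank is at least $\operatorname{rank}\Sigma+\operatorname{rank}M$. □

## 3 Main results

We count real arithmetic operations, evaluations of $\Theta,\Theta',\Theta''$, spectral and singular value decompositions, and Gaussian samples.

We begin with three tools. The first turns Proposition 2 into a reduction of dimension. It is a quantitative form of an argument of Flanders [11] on spaces of matrices of bounded rank, and it uses the maximal volume idea of [12]. No gap between singular values is required, which is what will keep our exponent linear in $\ell$.

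**Proposition 3.** *Let $\mathcal B$ be a symmetric bilinear vector-valued map on $\mathbb R^n$, let $M(d)$ be the matrix of $\mathcal B(d,\cdot)$, and let $\eta>0$. With work polynomial in the dimensions and in $\log(2+\|\mathcal B\|/\eta)$, one can find $d^0\in[-1,1]^n$ with the following property. If $U$ and $W$ project orthogonally onto the left and right singular subspaces of $M(d^0)$ for the singular values greater than $\eta$, then*

$$
\big\|\mathcal B(u,u)-U\mathcal B(u,u)-(\mathrm{Id}-U)\mathcal B(Wu,Wu)\big\|\le16n^{5/2}\eta\|u\|^2\quad\text{for all }u. \tag{3.1}
$$

**Proof:** Let $\operatorname{vol}(d)=\prod_i\max\{1,\sigma_i(M(d))/\eta\}$, where the $\sigma_i$ are the singular values. Start from $d=0$. As long as $\operatorname{vol}$ can be more than doubled by resetting one coordinate to a multiple of $1/n^2$ in $[-1,1]$, do so. On the cube we have $1\le\operatorname{vol}\le\max\{1,\sqrt n\|\mathcal B\|/\eta\}^n$, so the search ends within the stated work. Let $d^0$ be the final point.

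Fix a coordinate vector $e_i$ and matrices $X,Y$ with $s$ orthonormal columns each. Put $\pi(t)=\det X^TM(d^0+te_i)Y$ on the interval, of length 2, where $d^0+te_i$ stays in the cube. This polynomial has degree at most $n$, and $|\pi(t)|\le\eta^s\operatorname{vol}(d^0+te_i)$. Hence $|\pi|\le2\eta^s\operatorname{vol}(d^0)$ at the grid points.

Every point of the interval is within $1/(2n^2)$ of a grid point. Markov's inequality $\|\pi'\|_\infty\le n^2\|\pi\|_\infty$ therefore gives $\|\pi\|_\infty\le4\eta^s\operatorname{vol}(d^0)$, and

$$
|\pi'(0)|\le4n^2\eta^s\operatorname{vol}(d^0). \tag{3.2}
$$

Now let $X,Y$ consist of the $s$ pairs of singular vectors that define $U$ and $W$. Call the resulting polynomial $\pi_1$, with $\pi_1=1$ if $s=0$. Then $\pi_1(0)=\eta^s\operatorname{vol}(d^0)$. Append unit vectors $a\in\ker U$ to $X$ and $b\in\ker W$ to $Y$, and call the new polynomial $\pi_2$. The enlarged matrix is block diagonal at $t=0$, so

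$$
\pi_2'(0)=\pi_1(0)\,a^TM(e_i)b+\pi_1'(0)\,a^TM(d^0)b .
$$

Since $|a^TM(d^0)b|\le\eta$, applying (3.2) to both polynomials yields $|a^TM(e_i)b|\le8n^2\eta$. That is,
$$\|(\mathrm{Id}-U)M(e_i)(\mathrm{Id}-W)\|\le8n^2\eta.$$
By symmetry of $\mathcal B$, the vector in (3.1) equals $(\mathrm{Id}-U)M(u+Wu)(\mathrm{Id}-W)u$. The bound $\|u+Wu\|_1\le2\sqrt n\|u\|$ finishes the proof. □

The second tool explores the image of a ball under a few quadratic functions. Exact algorithms for a fixed number of quadratic equations are due to Barvinok [6] and to Grigoriev and Pasechnik [13]. We borrow their idea of parametrizing critical points by multipliers, in an approximate form that needs only eigenvectors.

**Proposition 4.** *Let the components of $F:\mathbb R^n\to\mathbb R^s$ be polynomials of degree at most two, one of them being $\|u\|^2$. Write $F'(u)^Ty=H(y)u+a(y)$, and suppose that $\|H(y)\|$ and $\|a(y)\|$ are at most $G\|y\|$, where $G\ge1$. Let $0<\eta\le1$. With expected work $(2nsG/\eta)^{O(s)}$, one can compute a set $\mathcal U$ of at most that many vectors, each of norm at most 2, such that*
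$$
\min_{u\in\mathcal U}\|F(u)-F(u^*)\|\le\eta\quad\text{whenever }\|u^*\|\le1 .
$$
*This holds for every outcome of the random choices.*

**Proof:** Set
$$
\tau=\frac{\eta^2}{48\sqrt n},\qquad\zeta=\frac{\eta^2\tau^2}{10^5sG^4},\qquad\theta=\frac{36G^2\zeta}{\eta}.
$$
Let $\mathcal Y$ be a grid of at most $(3s/\zeta)^s$ points that comes within $\zeta$ of every point of the unit ball of $\mathbb R^s$. For $y\in\mathcal Y$, let $E_y$ be spanned by the eigenvectors of the symmetric matrix $H(y)$ with eigenvalues in $[-\theta,\theta]$. If $\dim E_y\ge2s$, fix an orthogonal projector $Z_y$ onto a $2s$-dimensional subspace of $E_y$.

Call $b\in\mathbb R^n$ *good* if $\|b\|\le2\sqrt n$ and $\|Z_y(\tau b-a(y))\|>2\theta$ for every $y$ at which $Z_y$ is defined. A standard Gaussian vector violates the first requirement with probability at most $1/4$. It violates the second with probability at most
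$$
(3s/\zeta)^s(2\theta/\tau)^{2s}\le 4^{-s},
$$
because the density of $Z_yb$ is at most $(2\pi)^{-s}$. Goodness can be checked, so we sample until we obtain a good $b$.

For each $y\in\mathcal Y$ with $\dim E_y<2s$, let $u_y\in E_y^\perp$ be the vector for which $H(y)u_y$ is the projection of $\tau b-a(y)$ onto $E_y^\perp$. Take an $\eta/(12G)$-net of the ball of radius 2 in $E_y$ and translate it by $u_y$. Let $\mathcal U$ consist of all the points so obtained that have norm at most 2. The bounds on size and work are clear.

Given $u^*$, let $\bar u$ minimize the coercive function $\frac12\|F(u)-F(u^*)\|^2-\tau b^Tu$, and put $\bar y=F(\bar u)-F(u^*)$. Comparison with $u^*$ gives $\|\bar y\|^2\le\frac{\eta^2}{12}(\|\bar u\|+1)$. Also $\|\bar u\|^2\le1+\|\bar y\|$. These two inequalities exclude $\|\bar y\|>1$, and then give $\|\bar u\|\le\sqrt2$ and $\|\bar y\|\le\eta/2$.

Stationarity reads $H(\bar y)\bar u+a(\bar y)=\tau b$. Hence, for $y\in\mathcal Y$ within $\zeta$ of $\bar y$,

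$$
\|H(y)\bar u+a(y)-\tau b\|\le3G\zeta. \tag{3.3}
$$

If $\dim E_y\ge2s$, this gives $\|Z_y(\tau b-a(y))\|\le3G\zeta+\sqrt2\,\theta\le2\theta$, contrary to goodness. So $\dim E_y<2s$. By (3.3), the projection of $\bar u$ onto $E_y^\perp$ is within $3G\zeta/\theta=\eta/(12G)$ of $u_y$. Thus some $u\in\mathcal U$ is within $\eta/(6G)$ of $\bar u$. As $F$ is $3G$-Lipschitz on the ball of radius 2, we get $\|F(u)-F(u^*)\|\le\eta$. □

The third tool restores feasibility. The passage from an error bound to a Polyak-Łojasiewicz inequality is known [3]; we need it with explicit constants.

**Proposition 5.** *Assume (S2) with $N\ge4$, and let $\|z^0-x^*\|\le1/(5N^4)$. Apply the gradient method with step size $1/(2N^2)$ to $\psi=\frac12v_\beta^2$, starting from $z^0$. Then, for all $j$,*
$$
\|z^j-z^0\|\le4Nv_\beta(z^0),\qquad v_\beta(z^j)^2\le\big(1-\tfrac1{8N^4}\big)^j .
$$

**Proof:** In this proof, $c$ and $c^+$ refer only to the constraints that define $\Omega_\beta$. Let $\|z-x^*\|\le N^{-2}$, and let $\bar z$ be a point of $\Omega_\beta$ nearest to $z$. Then $\|z-\bar z\|\le\min\{N^{-2},Nv_\beta(z)\}$. Since $c^+(z)^Tc(\bar z)\le0$, Taylor's formula gives
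$$
\nabla\psi(z)^T(z-\bar z)\ge v_\beta(z)^2-\tfrac N2v_\beta(z)\|z-\bar z\|^2\ge\tfrac12v_\beta(z)^2 .
$$
Therefore $\|\nabla\psi(z)\|\ge v_\beta(z)/(2N)$.

On the ball in (S2), $v_\beta\le1$ and $\nabla\psi$ is $2N^2$-Lipschitz. A gradient step from $z$ to $z'$ stays in that ball, so
$$
v_\beta(z)^2-v_\beta(z')^2\ \ge\ \frac{\|\nabla\psi(z)\|^2}{2N^2}\ =\ \|z'-z\|\,\|\nabla\psi(z)\|.
$$
This yields the stated contraction, and also $\|z'-z\|\le4N(v_\beta(z)-v_\beta(z'))$. Summing, the distance traveled is at most $4Nv_\beta(z^0)\le4N^2\|z^0-x^*\|$. By induction, all iterates remain within $N^{-2}$ of $x^*$. □

We can now describe the method. Fix a level $\ell\ge0$ and a tolerance $0<\varepsilon\le1/4$.

**Trial points at $x$, with parameters $N$ and $\delta$.** There are none unless $\|\Theta'(x)\|\le N$ and $\|\Theta''(x)\|\le N$. Otherwise, let $A$ consist of the equalities and of the inequalities with $c_i(x)>-1/(2N)$. Put $D=c_{A_0}'(x)$ and $B(u)=\frac12c_{A_0}''(x)[u,u]$.

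**(T1)** For each set $K\subseteq A$ of at most $\ell$ inequalities, let $I=A\setminus K$ and $K_0=K\cup\{0\}$. Obtain $J$ from $D_I$ by replacing the singular values below $1/(2N)$ with zero. With $J^\dagger$ the pseudoinverse, define
$$
P=\mathrm{Id}-J^\dagger J,\qquad\Pi=\mathrm{Id}-JJ^\dagger,\qquad R(u)=B(Pu)-DJ^\dagger B_I(Pu).
$$
Since $D_IJ^\dagger=JJ^\dagger$, we have $R_I(u)=\mathcal B(u,u)$, where $\mathcal B(u,u')=\frac12\Pi c_I''(x)[Pu,Pu']$. Apply Proposition 3 to $\mathcal B$ with $\eta=\delta^2$, and discard $K$ if $|K|+\operatorname{rank}W>\ell$. Otherwise, apply Proposition 4, with $\eta=\delta^2$ and $G=N^4$, to
$$
F(u)=\big(UR_I(u),\ Wu,\ R_{K_0}(u),\ D_{K_0}Pu,\ \|u\|^2\big).
$$
The first two blocks are written in orthonormal bases of the ranges of $U$ and $W$, so $F$ has at most $2\ell+3$ components. The *trial directions* are the vectors $Pu$ with $u\in\mathcal U$, over all $K$, together with $0$.

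**(T2)** For each trial direction $d$ and each $\beta\in\{0,1\}$, minimize the convex function $w\mapsto\Delta_\beta(Dw+B(d))$ over $\|w\|\le N^4$, to accuracy $\delta$. Set $z^0=x+\delta d+\delta^2w$.

**(T3)** Starting from $z^0$, take $\lceil32N^4\ln(1/\varepsilon)\rceil$ steps of the gradient method of Proposition 5. The result is a trial point.

**Algorithm 1.** Let $\Phi(x)=f(x)+\frac14\varepsilon^{-5}\sum_{i=1}^q c_i^+(x)^4$, and start at $x=x^0$.

*Step 1.* If $\|\nabla\Phi(x)\|>\varepsilon$, let $u=-\nabla\Phi(x)/\|\nabla\Phi(x)\|$. Otherwise, if $\lambda_{\min}(\nabla^2\Phi(x))<-\varepsilon$, let $u$ be a corresponding unit eigenvector with $\nabla\Phi(x)^Tu\le0$. If neither case occurs, go to Step 2. Replace $x$ by $x+tu$, where $t\in\{1,\frac12,\frac14,\dots\}$ is the largest value with $\Phi(x+tu)\le\Phi(x)-\varepsilon t^2/4$, and repeat Step 1.

*Step 2.* Compute the trial points at $x$ for all powers of two $N$ and $1/\delta$ in $[4,1/\varepsilon]$. If one of them lowers $\Phi$ by at least $\varepsilon$, move to it and return to Step 1. Otherwise, stop and output $x$.

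Step 1 is an ordinary second-order penalty method. The effect of Step 2 is described by the next proposition, where
$$\omega(t)=\max_{\|x-x^*\|\le t}\|\Theta''(x)-\Theta''(x^*)\|.$$

**Proposition 6.** *There is an absolute integer constant $C_0$ with the following property. Let $x^*$ be an $(N,\ell)$-saddle, let $N$ and $1/\delta$ be powers of two, and let $e=\|x-x^*\|$. If*
$$
N^{C_0}(\delta+\omega(3\delta))\le1,\qquad e+\omega(e)\le\delta^3,\qquad\varepsilon\le\delta^3,
$$
*then Algorithm 1 does not stop at $x$.*

**Proof:** We write $O_N(t)$ for a quantity of norm at most $N^{C}t$, with $C$ an absolute constant. Factors of $n$ and $q$ are absorbed in this notation. The constant $C_0$ is taken large compared with the finitely many exponents that occur. Let $\beta,d^*,w^*$ be as in Definition 2, and consider the trial points with parameters $N$ and $\delta$. By (S2) and (S3), the estimated set $A$ is the active set at $x^*$. Put $D^*=c_{A_0}'(x^*)$.

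We first claim that there are a trial direction $d$ and a vector $\hat w$, with $\|\hat w\|\le N^4$, such that

$$
Dd=D^*d^*+O_N(\delta^2),\qquad D\hat w+B(d)=D^*w^*+\tfrac12c_{A_0}''(x^*)[d^*,d^*]+O_N(\delta^2). \tag{3.4}
$$

If $d^*=0$, take $d=0$ and $\hat w=w^*$. Otherwise, consider $K=K(d^*)$ in (T1).

We have $\|D_I-D_I^*\|\le Ne$. By (S3) and Weyl's inequality, $J$ has the same rank as $D_I^*$, and $\|D_I-J\|\le Ne$. Let $P^*$ and $\Pi^*$ be as in Proposition 2. Then $P$ and $P^*$ have equal rank, so
$$
\|P-P^*\|=\|(\mathrm{Id}-P)P^*\|=\|J^\dagger(D_I-D_I^*)P^*\|\le2N^2e .
$$
In the same way, $\|\Pi-\Pi^*\|\le2N^2e$.

By Proposition 2, for every $u$ in the cube, the matrix of $\mathcal B(u,\cdot)$ is within $O_N(e+\omega(e))=O_N(\delta^3)$ of a matrix of rank at most $r(I)$. It therefore has at most $r(I)$ singular values greater than $\delta^2$. So $|K|+\operatorname{rank}W\le\deg d^*\le\ell$, and $K$ is not discarded.

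Proposition 4 provides $u\in\mathcal U$ with $\|F(u)-F(d^*)\|\le\delta^2$. Let $d=Pu$. By (3.1), the first two blocks of $F$ determine $R_I$ up to $O_N(\delta^2)$, in a way that is $O_N(1)$-Lipschitz on the ball of radius 2. The third block is $R_{K_0}$. Hence
$$R(u)-R(d^*)=O_N(\delta^2).$$

Since $D_I^*d^*=0$, we have $Pd^*=d^*+O_N(e)$. The fourth block of $F$ then gives the first relation of (3.4) in the rows $K_0$. In the rows $I$, that relation follows from $D_IP=(D_I-J)P$.

Finally, put $\hat w=w^*+J^\dagger\big(B_I(Pd^*)-B_I(d)\big)$, whose norm is at most $N+5N^2\le N^4$. The definition of $R$ gives
$$
D\hat w+B(d)=Dw^*+B(Pd^*)+R(u)-R(d^*).
$$
This implies the second relation of (3.4), and the claim is proved.

By (3.4) and (S1), $\Delta_\beta(D\hat w+B(d))\le\delta$. So the vector $w$ computed in (T2) satisfies $\Delta_\beta(Dw+B(d))\le2\delta$. Also $\|z^0-x^*\|\le3\delta$. Let $\xi=\delta+\omega(3\delta)$. Taylor's formula at $x$, together with $e\le\delta^3$ and (3.4), gives
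$$
c_{A_0}(z^0)=c_{A_0}(x^*)+\delta D^*d^*+\delta^2\big(Dw+B(d)\big)+O_N(\delta^2\xi).
$$
As $d^*$ is critical, it follows that $h(z^0)=O_N(\delta^2\xi)$ and

$$
f(z^0)\le f(x^*)-\frac{\delta^2}N+O_N(\delta^2\xi),\qquad c_i(z^0)\le-\frac{\beta\delta^2}N+O_N(\delta^2\xi)\quad(i\in A,\ i>m). \tag{3.5}
$$

The inactive constraints are below $-1/(2N)$ at $z^0$. Thus $v_\beta(z^0)=O_N(\delta^2\xi)$. By Proposition 5, the trial point $z$ satisfies $z-z^0=O_N(\delta^2\xi)$ and $v_\beta(z)\le\varepsilon^2$.

In particular, (3.5) remains true at $z$. If $\beta=1$, all inequalities therefore hold strictly at $z$. For either value of $\beta$ we obtain
$$v(z)\le\varepsilon^2,\qquad f(z)\le f(x^*)-\frac{\delta^2}{2N}.$$
On the other hand, $\Phi(x)\ge f(x)\ge f(x^*)-N\delta^3$. Therefore
$$
\Phi(z)-\Phi(x)\le-\frac{\delta^2}{2N}+\frac{\varepsilon^3}4+N\delta^3\le-\varepsilon .
$$
Both $N$ and $1/\delta$ lie in $[4,1/\varepsilon]$, so Step 2 finds this trial point. □

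For the global analysis we make one assumption.

**Assumption A.** The point $x^0$ is feasible, and the set $\mathcal L=\{x\mid f(x)+\frac14\sum_{i=1}^qc_i^+(x)^4\le f(x^0)\}$ is compact.

Following [4], we call $x^*\in\Omega$ an AKKT2 point if the following holds. There are $x^j\to x^*$, multiplier estimates $y^j$ with $y^j_0=1$, and tangent multipliers $\theta^j\ge0$, such that $\nabla L(x^j,y^j)\to0$ and
$$
\liminf_{j\to\infty}\lambda_{\min}\Big(\nabla^2L(x^j,y^j)+\sum_{i\in A}\theta_i^j\nabla c_i(x^j)\nabla c_i(x^j)^T\Big)\ge0 .
$$
Here $y^j$ is indexed by $A_0$ and is nonnegative on the inequalities.

**Theorem 1.** *Under Assumption A, Algorithm 1 stops with probability one. Let $x^j$ be its outputs at level $\ell$ for tolerances $\varepsilon_j\to0$. Then $\{x^j\}$ is bounded, and each of its limit points $x^*$ is a feasible AKKT2 point with the following properties:*

*(a) (FJ$_d$) holds for every $d\in C(x^*)$ with $\deg d\le\ell$;*

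*(b) if the error bound holds at $x^*$, then (KKT$_d$) holds for every such $d$.*

*In particular, these conclusions hold for all $d\in S(x^*)$ if $r\le\ell$, and for all $d\in C(x^*)$ if $r+2k\le\ell$.*

**Proof:** The function $\Phi$ is twice continuously differentiable and decreases along the iterates, so they remain in $\mathcal L$. By uniform continuity of $\nabla\Phi$ and $\nabla^2\Phi$ near $\mathcal L$, the step sizes in Step 1 are bounded away from zero. Every move thus lowers $\Phi$ by a fixed amount, and the algorithm stops.

From $\Phi(x^j)\le f(x^0)$ we get $v(x^j)\to0$, so $x^*$ is feasible. The test in Step 1 gives AKKT2, along a subsequence converging to $x^*$, with
$$y_i^j=\varepsilon_j^{-5}c_i^+(x^j)^3,\qquad\theta_i^j=3\varepsilon_j^{-5}c_i^+(x^j)^2.$$

Suppose that (a) or (b) fails. By Proposition 1, $x^*$ is an $(N,\ell)$-saddle for some power of two $N$. Fix a power of two $1/\delta$ so large that the first inequality of Proposition 6 holds. The other two hold at $x^j$ for all large $j$ in the subsequence. This contradicts the fact that the algorithm stopped at $x^j$. The last assertion follows from (2.2). □

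When the rank increases by at most one, a single multiplier suffices. As in [17], the last step of the proof is Yuan's lemma [20]: if the maximum of two quadratic forms is nonnegative, then some convex combination of them is positive semidefinite.

**Corollary 1.** *In Theorem 1, let $\ell\ge1$. Then WSOC holds at every limit point at which the error bound holds and $r\le1$.*

**Proof:** By Theorem 1, (KKT$_d$) holds for all $d\in S(x^*)$. The set of Lagrange multipliers is the sum of a polytope $\Lambda_0$ and its recession cone. Let $\nu$ be in that cone and let $d\in S(x^*)\cap C(x^*)$. Multiplying a solution of (2.3) by $\nu$ shows that $\sum\nu_id^T\nabla^2c_i(x^*)d\le0$. Hence the multiplier in (KKT$_d$) can be chosen in $\Lambda_0$.

Let $\mathcal V$ be the space of restrictions to $S(x^*)$ of the forms $\sum_{i\in A}\nu_i\nabla^2c_i(x^*)$ with $c_A'(x^*)^T\nu=0$. By Proposition 2, $Hd$ and $H'd$ are linearly dependent for all $H,H'\in\mathcal V$ and all $d$. We show that $\dim\mathcal V\le1$.

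Suppose that $a=Hd_0\neq0$. Subtracting a multiple of $H$ from $H'$, we may assume that $H'd_0=0$. Differentiating the relation $Hd\wedge H'd=0$ at $d_0$ shows that the range of $H'$ lies in $\mathbb Ra$. By symmetry, $H'=\alpha aa^T$. If $\alpha\ne0$, then $a^Td_0=0$, and $Hd\in\mathbb Ra$ whenever $a^Td\neq0$, hence for all $d$. Then $H$ is also a multiple of $aa^T$, which gives $Hd_0=0$, a contradiction. So $H'=0$.

The restrictions of $\nabla^2L(x^*,y)$ to $S(x^*)$, for $y\in\Lambda_0$, therefore form a segment. Yuan's lemma applies to its endpoints. □

A statement about limits says little about efficiency, since even an enumeration of all directions succeeds eventually. The next theorem says when the guarantee takes effect.

We call $x$ an *$\varepsilon$-KKT point* if $|c_i^+(x)|\le\varepsilon$ for all $i\ge1$ and
$$\Big\|\nabla f(x)+\sum_{i=1}^qy_i\nabla c_i(x)\Big\|\le\varepsilon$$
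for some $y$ whose inequality components are nonnegative and vanish when $c_i(x)<-\varepsilon$.

**Theorem 2.** *Let Assumption A hold. Suppose that $\Gamma\ge1$ bounds $\|\Theta\|$, $\|\Theta'\|$, $\|\Theta''\|$ and the Lipschitz constant of $\Theta''$ on the set of points within distance one of $\mathcal L$. Let $\varepsilon\le1/(8\Gamma)$. Then the expected work of Algorithm 1 is at most*
$$
\big((n+q)\Gamma/\varepsilon\big)^{O(\ell+1)},
$$
*and its output $x$ satisfies:*

*(i) $x$ is an $\varepsilon$-KKT point;*

*(ii) $\|x-x^*\|>N^{-C}$ for every $N\ge\Gamma$ with $\varepsilon\le N^{-C}$ and every $(N,\ell)$-saddle $x^*$.*

*The constant $C$ and the constant in the exponent are absolute.*

**Proof:** On unit balls around the iterates, $\nabla\Phi$ and $\nabla^2\Phi$ have a Lipschitz constant $L_\Phi\ge1$ that is polynomial in $q$, $\Gamma$ and $1/\varepsilon$. The test in Step 1 accepts every $t\le\varepsilon/L_\Phi$. So each move, in either step, lowers $\Phi$ by at least $\varepsilon^3/(16L_\Phi^2)$. Since $|\Phi|\le\Gamma$ at the iterates, the number of moves is polynomial.

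Each execution of Step 2 considers $O(\log^2(1/\varepsilon))$ pairs $(N,\delta)$, and at most $(q+1)^\ell$ sets $K$ for each pair. By Propositions 3 and 4, each set costs $((n+q)/\varepsilon)^{O(\ell+1)}$ in expectation and yields at most that many directions. For each direction, (T2) takes polynomial work with the projected subgradient method, and so does (T3). This proves the bound on the work.

Item (i) follows from the test in Step 1 and from $c_i^+(x)^4\le8\Gamma\varepsilon^5\le\varepsilon^4$.

For (ii), take $C=6C_0+16$ and suppose that $\|x-x^*\|\le N^{-C}$. Let $N'$ be a power of two with $N\le N'\le N^2$, and put $\delta=(N')^{-C_0-2}$. Since $x\in\mathcal L$, we have $\omega(t)\le N't$ for $t\le1/2$. The three inequalities of Proposition 6 then hold with $N'$ and $\delta$, so the algorithm could not have stopped at $x$. □

Thus $N^{O(\ell+1)}$ expected operations suffice to stay at distance $N^{-C}$ from all $(N,\ell)$-saddles. We now show that the dependence on $\ell$ cannot be improved.

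We use the theorem of Chen, Huang, Kanj and Xia [10]. If the existence of a clique of size $s$ in a graph with $V$ vertices can be decided in time $\varphi(s)V^{o(s)}$, for some computable $\varphi$, then 3-SAT can be decided in time subexponential in the number of variables. Their reduction is deterministic, so it also applies to bounded-error algorithms. The randomized exponential time hypothesis states that there is no such bounded-error algorithm for 3-SAT.

**Theorem 3.** *Assume the randomized exponential time hypothesis, and fix a constant $C\ge1$ and a computable function $\varphi$. No algorithm, given $\ell,\Gamma,\varepsilon$ and a problem satisfying the assumptions of Theorem 2, returns with probability at least $2/3$ a point satisfying (i) and (ii) in time*
$$
\varphi(\ell)\big((n+q)\Gamma/\varepsilon\big)^{o(\ell)}.
$$
*This remains true when the objective is linear, the constraints are quadratic inequalities with integer coefficients, MFCQ holds at all feasible points, and (ii) is required only at one known point at which strict complementarity holds.*

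**Proof:** Take a graph on $\{1,\dots,V\}$ and let $2\le s\le V$. Consider the following quadratic forms in $(t,u)\in\mathbb R\times\mathbb R^s$:

$$
\begin{aligned}
&(u_a-t)(u_a-Vt), && 1\le a\le s,\\
&-(u_a-it)(u_a-(i+1)t), && 1\le a\le s,\quad 1\le i<V,\\
&t^2-(u_a-it)^2-(u_b-jt)^2, && 1\le a<b\le s,\quad i=j\text{ or } ij\text{ is not an edge}.
\end{aligned}
$$

Let $Q_1,Q_2,\dots$ be the forms $20Q-t^2$, as $Q$ runs through this list, and let $\mu(t,u)=\max_iQ_i(t,u)$. The first two families show that $\mu\ge-t^2$. If $u$ lists the vertices of a clique, then $\mu(1,u)=-1$. We need two further facts.

First, if $\mu(t,u)<t^2$, then $t\neq0$ and rounding $u/t$ gives a clique of size $s$. Indeed, all the listed forms are then below $t^2/10$. The first two families place each $u_a/t$ within $1/8$ of a vertex. The third family forces these vertices to be distinct and pairwise adjacent.

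Second,
$$
\mu(t,u)\ge t^2\quad\Longrightarrow\quad\|(t,u)\|^2\le5V^3\mu(t,u). \tag{3.6}
$$
Indeed, either $u_a^2\le4V^2t^2\le4V^2\mu$, or the first form is at least $u_a^2/4$, in which case $u_a^2\le2\mu/5$.

Now consider the problem in $x=(t,u,z)$:

$$
\text{Minimize } z\quad\text{subject to}\quad Q_i(t,u)-z\le0\ \text{ for all } i,\qquad t^2-1\le0, \tag{3.7}
$$

with $x^0=0$. It has $O(V^4)$ constraints, and MFCQ holds at all feasible points. On $\mathcal L$, the largest constraint violation $\sigma$ satisfies $\sigma^4/4\le-z\le1+2\sigma$, so $\sigma\le3$. Thus $t$, $z$ and $\mu$ are bounded on $\mathcal L$ by absolute constants. By the two facts above, the assumptions of Theorem 2 hold with $\Gamma$ polynomial in $V$.

At the origin, all active gradients equal $(0,0,-1)$. So strict complementarity holds there, and $r\le s+1$. Suppose that a clique $u$ exists, and put
$$
\gamma=\|(1,u)\|^{-2}\ge\frac1{1+V^3},\qquad d^*=\sqrt\gamma\,(1,u,0),\qquad w^*=(0,0,-\gamma/2).
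$$
With these vectors and $\beta=1$, the origin is an $(N,s+1)$-saddle. Here $N\ge\Gamma$ can be taken to be a fixed polynomial in $V$.

Run the supposed algorithm with $\ell=s+1$ and $\varepsilon=N^{-2C}/(16V^3)$, and suppose that its output $x$ satisfies (i) and (ii). Write $\varrho=\|(t,u)\|$, and let $y_i$ be the multipliers of the constraints $Q_i-z\le0$.

The $z$-component of the approximate stationarity condition gives $\sum y_i\ge1/2$. Multiplying the other components by $(t,u)$, and discarding the nonnegative term that comes from $t^2-1\le0$, gives $2\sum y_iQ_i(t,u)\le\varepsilon\varrho$. Since $Q_i(t,u)\ge z-\varepsilon$ whenever $y_i>0$, we obtain
$$
z\le\varepsilon(1+\varrho),\qquad\mu(t,u)\le z+\varepsilon\le\varepsilon(2+\varrho).
$$

If $\mu(t,u)\ge t^2$, then (3.6) gives $\varrho^2\le5V^3\varepsilon(2+\varrho)$. This forces $\varrho\le1$, and then $\varrho^2\le15V^3\varepsilon$ and $|z|\le2\varepsilon$. Hence $\|x\|^2\le16V^3\varepsilon=N^{-2C}$, contrary to (ii). Therefore $\mu(t,u)<t^2$, and rounding produces a clique.

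So we can decide the clique problem by running the algorithm, rounding its output and checking the result. The running time is $\varphi(s+1)V^{o(s)}$ plus a fixed polynomial in $V$, which contradicts the hypothesis. □

## 4 Discussion

Theorem 1 preserves every guarantee that follows from AKKT2. The additional conclusions come from Step 2. They are false for a plain penalty method, even if its subproblems are solved to strict local minimizers.

**Example.** Consider the problem
$$
\text{Minimize } z+a^4\quad\text{subject to}\quad(1-a)(-b^2\pm ab-z)\le0,\qquad a^2+b^2+z^2\le\tfrac14 .
$$
At the origin, MFCQ holds and $r=1$. The direction $d=(0,1,0)$, in the coordinates $(a,b,z)$, lies in the critical subspace. It satisfies $d^T\nabla^2L\,d=-2$ for every Lagrange multiplier.

For small $a>0$, put
$$\phi=1-a,\qquad\sigma=4a^3\phi,\qquad\rho=\frac1{2\phi^4\sigma^3}.$$
A direct computation shows that $(a,0,-\sigma)$ is stationary for $f+\frac\rho4\sum(c_i^+)^4$. The Hessian there is block diagonal. Its $b$-entry is $3a^2/\sigma-2>0$. Its $(a,z)$-block has $z$-entry $3/\sigma>0$ and determinant $9/(a\phi)-7/\phi^2>0$.

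As $a\downarrow0$ we have $\rho\to\infty$. We thus obtain strict local minimizers of the penalty function that converge to a point violating WSOC. By Corollary 1, the outputs of Algorithm 1 with $\ell=1$ cannot accumulate there.

In [15, Proposition 6], WSOC is recovered from AKKT2 when the dual sequence has a limit point and the tangent multipliers satisfy
$$
\theta_i^j\max\{|\nabla c_i(x^j)^Td|^2\mid d\in S(x^*),\ \|d\|=1\}\to0\qquad(i\in A), \tag{4.1}
$$
and it is asked how an algorithm could fulfill this.

In the setting of Corollary 1, our outputs do fulfill it along any subsequence converging to $x^*$. Let $y^j$ be constant, equal to the WSOC multiplier, and put $\theta_i^j=1/e_j$ with $e_j=\|x^j-x^*\|+1/j$. The left side of (4.1) is $O(e_j)$. The eigenvalue condition in AKKT2 follows from WSOC by compactness, since
$$\|c_A'(x^j)d\|^2\ge\tfrac12\|c_A'(x^*)d\|^2-O(e_j^2)\qquad\text{for }\|d\|=1.$$
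The algorithm does not compute these multipliers. It moves away from the points at which they would not exist.

For $r\ge2$, control of the tangent multipliers cannot be a general remedy. Under MFCQ it would imply WSOC, which fails at the global minimizer of the examples of Arutyunov and Anitescu (see [7, Example 3.1]). One must then let the multiplier depend on the direction. Theorem 2 shows that this does not require knowing the set of multipliers: in (T2), that set appears only implicitly, through duality.

Some restrictions should be kept in mind. The upper bound counts real operations, and we have not analyzed rounding errors, whereas Theorem 3 refers to the Turing model. The absolute constants in the exponents are large, and we make no claim about practical performance. Finally, the lower bound concerns the contribution of the rank increase to the degeneracy. It does not say that the dependence on $k$ alone is optimal.

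## 5 Concluding remarks

The failure of constant rank does not prevent an algorithm from reaching second-order stationary points. Under Assumption A and with Lipschitz Hessians, saddles of bounded degeneracy and polynomial conditioning can be avoided with polynomial expected work. This requires no constraint qualification in the Fritz John form, and only an error bound in the KKT form. The degree of the polynomial grows linearly with the degeneracy, and under the randomized exponential time hypothesis this growth is unavoidable. It remains open whether the degree in the dimensions can be made independent of $\ell$, so that only the dependence on the conditioning is exponential.
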